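\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,booktabs,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemme}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\w}{\widetilde}
\newcommand{\h}{\widehat}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Supp}{\mathrm{Supp}}

\title{A short proof of the minimax classification rates\\ for time-homogeneous SDE paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the binary classification of discretely observed diffusion paths whose drift depends on the class. The drifts, the diffusion coefficient and the class probabilities are unknown. Ella-Mintsa bounded the excess risk of a spline plug-in classifier by $N^{-\beta/(2\beta+1)}$, up to factors that depend on the assumptions, and gave a lower bound of the same order. We give a short self-contained proof of both results. The upper bound compares path laws in total variation, so each drift estimator has to be accurate only under its own class. It needs no lower bound on a transition density or on a Gram matrix. The lower bound is a one-page computation with a posterior mean. With another choice of knots, the same proof removes all the extra factors, even when the drifts are unbounded and the diffusion coefficient is unknown.
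\end{abstract}

\noindent\textbf{Keywords}: Diffusion paths; Plug-in classifier; Minimax rate; Total variation; Occupation time.

\section{Introduction}

In the supervised classification of diffusion paths, one observes a trajectory of
\begin{equation}\label{eq:model}
dX_t=b_Y(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\quad X_0=0,
\end{equation}
and has to predict the label $Y\in\{0,1\}$, which is independent of the Brownian motion $W$. A classifier $g$ has risk $\mathcal R(g)=\PP(g(X)\ne Y)$, and the Bayes classifier $g^*$ minimizes this risk. The question is how small the excess risk
\[
\Ex(\h g)=\mathcal R(\h g)-\mathcal R(g^*)
\]
can be made when $\h g$ is learned from $N$ labelled paths and the coefficients are $\beta$-H\"older. The main result of Ella-Mintsa \cite{EM} answers it with upper bounds for a spline plug-in classifier (Theorem~3.2 there) and a minimax lower bound (Theorem~3.3 there). This paper gives a simpler proof of both parts.

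\paragraph*{Related works.}
The problem goes back to Cadre \cite{Cadre}. Denis, Dion-Blanc and Martinez \cite{DDM20} treated parametric drifts, and Gadat, Gerchinovitz and Marteau \cite{GGM} the white noise model. The classifier studied here is due to Denis, Dion-Blanc, Ella-Mintsa and Tran \cite{DDET}, and is built on the ridge estimator of \cite{DDM21}.

The upper bounds of \cite{EM} start from an inequality of \cite{DDET} that involves the error of each drift estimator under the mixture of the two classes. Since $b_i$ is learned from class $i$ alone, its error must be transferred to the other class, by an argument that changes with the assumptions. The estimation errors are in turn controlled through lower bounds on Gram matrices, which \cite{EMdiff} derives from the transition density formula of \cite{DF}. The lower bound of \cite{EM} proceeds by a reduction to drift estimation and uses two lemmas on local times.

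Among later works, Zhao, Fan and Liu \cite{ZFL} study neural network estimators in several dimensions, again through the error under the mixture, and lose an arbitrarily small power of $N$. Faster rates under margin or separation conditions are the subject of \cite{DE,EMfast,MR}. The lower bound in \cite{EMfast} has the smaller order $N^{-2\beta/(2\beta+1)}$ and rests on a partition of the path space. We know of no other proof of the result of \cite{EM}.

\paragraph*{Main contributions.}
\begin{enumerate}
\item We remove the transfer between classes. Up to a small correction, the exponential of each plug-in score is a probability density on the path space. The classical $L^1$ bound for rules based on density estimates \cite[Chapter~2]{DGL} then involves the error on $b_i$ under class $i$ only.
\item We remove the lower bounds on densities and Gram matrices. The constraint on the spline coefficients reduces the comparison of empirical and population norms to an \emph{upper} bound on occupation times, which follows from It\^o's formula. One argument covers the drifts and $\sigma^2$ under all the sets of assumptions.
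\item We prove the lower bound directly, for all classifiers. The prior is the usual hypercube of bumps with random signs (see \cite{Tsy}, and \cite{Yang,GGM} for lower bounds in classification). Its posterior mean is explicit, and Bessel's inequality does the rest.
\end{enumerate}
The proof also gives sharper bounds, listed in Table~\ref{tab}. Besides textbook stochastic calculus, it uses two general facts, both stated in Section~\ref{sec:proofs}: the existence of spline quasi-interpolants and a trace inequality for random matrices. Our least squares computation follows the usual pattern of \cite{CGR}. Matrix concentration was applied to Gram matrices in \cite{CDL,CG}, and comparing such matrices up to a multiple of the identity is familiar from ridge regression \cite{HKZ}.

\paragraph*{Outline of the paper.}
Section~\ref{sec:setting} describes the model and the classifier, Section~\ref{sec:results} states the results and Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:proofs}, with three lemmas proved in the appendix.

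\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Model & Bound in \cite{EM} & Theorem~\ref{thm:upper} & Theorem~\ref{thm:all}\\
\midrule
Bounded drifts, $\sigma$ unknown & $e^{c\sqrt{\log N}}$ & $e^{c\sqrt{\log N}}$ & $1$\\
Integrable drifts, $\sigma$ unknown & $\log^{3\beta+2}N$ & $\log^{3\beta}N$ & $1$\\
Compactly supported drifts, $\sigma=1$ & $1$ & $1$ & $1$\\
Unbounded drifts, $b_1-b_0$ bounded, $\sigma=1$ & $e^{c\sqrt{\log N}}$ & -- & $1$\\
Lipschitz drifts, $\sigma$ unknown & -- & -- & $1$\\
\bottomrule
\end{tabular}
\caption{\small\itshape Factors multiplying $CN^{-\beta/(2\beta+1)}$ in the upper bounds. Theorem~\ref{thm:upper} concerns the classifier of \cite{EM}, and Theorem~\ref{thm:all} changes its knots. The lower bound $cN^{-\beta/(2\beta+1)}$ holds in every row.}
\label{tab}
\end{table}

\section{Statistical setting}\label{sec:setting}

The learning sample consists of $N$ independent copies $(X^j,Y_j)$ of the pair $(X,Y)$ in \eqref{eq:model}. Every path, including the one to be classified, is observed at the times $k\Delta$, $0\le k\le n$, where $\Delta=1/n$.

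\subsection{Notation and definitions}

Let $p_i=\PP(Y=i)\in(0,1)$. We write $\PP_i$ and $\E_i$ for the law of $X$ given $Y=i$ and its expectation. Put $\bar X_t=X_{k\Delta}$ for $k\Delta\le t<(k+1)\Delta$, and
\[
\|h\|_{n,i}^2=\E_i\int_0^1h^2(\bar X_t)\,dt,\qquad \|h\|_n^2=p_0\|h\|_{n,0}^2+p_1\|h\|_{n,1}^2 .
\]
The event that the path leaves an interval $J$ is written $\{X\not\subset J\}$, and $|\cdot|$ denotes both the Euclidean norm and the length of an interval.

Fix $\beta\ge1$ and $R>0$. The class $\Sigma(\beta,R)$ consists of the functions on $\R$ whose derivative of order $k=\lceil\beta\rceil-1$ satisfies $|f^{(k)}(x)-f^{(k)}(y)|\le R|x-y|^{\beta-k}$. We set
\[
\alpha=\frac1{2\beta+1}\le\frac13,\qquad r_\nu=\nu^{-\beta/(2\beta+1)},\qquad\text{so that}\quad r_\nu^2=\nu^{\alpha-1}.
\]

\subsection{Assumptions}

Fix constants $L>0$, $A_0\ge1$ and $0<\sigma_0\le1\le\sigma_1$. We suppose throughout that $\Delta\le L/N$.

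\begin{assumption}\label{ass:reg}
The functions $b_0,b_1,\sigma$ are $L$-Lipschitz, $|b_i(0)|\le L$, $\sigma_0\le\sigma\le\sigma_1$, and $b_0,b_1,\sigma^2\in\Sigma(\beta,R)$.
\end{assumption}

\begin{assumption}\label{ass:bdd}
We have $b_i\in\mathcal C^1$, $\sigma\in\mathcal C^2$, $|b_i|\le L$, $|\sigma''|\le L$, and $\left|\int_0^x du/\sigma(u)\right|\ge|x|$ for all $x$.
\end{assumption}

These are the smoothness condition and Assumptions 2.1--2.3 of \cite{EM}, with names given to the bounds on which the constants depend. The Novikov condition assumed there will not be needed. Let $\F$ be the set of parameters $(b_0,b_1,\sigma^2,p_0,p_1)$ satisfying Assumption~\ref{ass:reg}. The first four rows of Table~\ref{tab} are the following subsets of $\F$:
\begin{itemize}
\item $\F_b$, where Assumption~\ref{ass:bdd} holds;
\item $\F_{\rm int}$, where Assumption~\ref{ass:bdd} holds and $\int_\R|b_i|\le L$;
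\item $\F_c$, where $\sigma=1$ and $\Supp(b_i)\subset[-A_0,A_0]$;
\item $\F_u$, where $\sigma=1$, the drifts are unbounded and $|b_1-b_0|\le L$.
\end{itemize}
The positive constants $c,C,\nu_0$ depend only on $\beta,R,L,A_0,\sigma_0,\sigma_1$ and the spline degree, and $C_q$ depends also on $q$. On $\F$, the Burkholder--Davis--Gundy (BDG) and Gronwall inequalities give the standard bounds
\begin{equation}\label{eq:mom}
\E_i\sup_{t\le1}|X_t|^q\le C_q,\qquad \E_i|X_t-\bar X_t|^q\le C_q\Delta^{q/2},\qquad q\ge1 .
\end{equation}

\subsection{Bayes classifier}

Let $\Q$ be the law of the solution of $dX_t=\sigma(X_t)dW_t$, $X_0=0$. The coefficients are Lipschitz and $\int_0^1(b_i/\sigma)^2(X_t)dt$ is finite for every continuous path. By Girsanov's theorem \cite[Chapter~7]{LS}, $\PP_i$ is therefore equivalent to $\Q$, with density $e^{F_i}$, where
\[
F_i=\int_0^1\frac{b_i}{\sigma^2}(X_t)\,dX_t-\frac12\int_0^1\frac{b_i^2}{\sigma^2}(X_t)\,dt .
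\]
With $q_i=p_ie^{F_i}$ we have $\mathcal R(g)=1-\E_\Q[q_{g(X)}]$. Hence
\begin{equation}\label{eq:excess}
g^*=\one_{\{q_1\ge q_0\}},\qquad \Ex(g)=\E_\Q\big[q_{g^*(X)}-q_{g(X)}\big].
\end{equation}

\subsection{The empirical plug-in classifier}

Let $N_i$ be the number of sample paths with label $i$, and $\h p_i=N_i/N$. Given estimators $\w b_i$ and $\w\sigma^2$, the plug-in classifier is
\begin{equation}\label{eq:plugin}
\h g=\one_{\{\h p_1e^{\h F_1}\ge\h p_0e^{\h F_0}\}},\qquad
\h F_i=\int_0^1\frac{\w b_i}{\w\sigma^2}(\bar X_t)\,dX_t-\frac12\int_0^1\frac{\w b_i^2}{\w\sigma^2}(\bar X_t)\,dt .
\end{equation}
Both integrals are finite sums that involve only the discrete observations.

\section{Minimax rate of the excess risk}\label{sec:results}

\subsection{Nonparametric estimators of the coefficients}

Fix a degree $M\ge\max(1,\lceil\beta\rceil-1)$. Divide a compact interval $I$ into $K$ cells, and let $B_1,\dots,B_D$, $D=K+M$, be the associated B-splines of degree $M$, with repeated knots at the endpoints. They are nonnegative, vanish outside $I$ and sum to $1$ on $I$. Each is supported on at most $M+1$ consecutive cells. Given $\nu\ge2$ paths and responses $Z_k^j$, the least squares estimator is a minimizer of $\sum_{j}\sum_{k=0}^{n-1}(Z_k^j-h(X^j_{k\Delta}))^2$ over
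\[
\mathcal S=\Big\{h=\sum_{l=1}^Da_lB_l:\ |a|^2\le D|I|^2\log\nu\Big\}.
\]

To estimate $b_i$, use the $\nu=N_i$ paths of class $i$, the responses $Z_k=(X_{(k+1)\Delta}-X_{k\Delta})/\Delta$ and an interval $I_i$. Truncating the result to $[-\log N,\log N]$ gives $\w b_i$. If $N_i\le1$, put $\w b_i=0$.

To estimate $\sigma^2$, use all $\nu=N$ paths, the responses $Z_k=(X_{(k+1)\Delta}-X_{k\Delta})^2/\Delta$, and $\lceil N^{2\alpha}\log^{-5/2}N\rceil$ equal cells of $\w I=[-\w A,\w A]$. Truncating the result to $[1/\log N,\log N]$ gives $\w\sigma^2$. When $\sigma$ is known one may take $\w\sigma=\sigma$ instead, and all the results below remain valid.

We consider three choices of the remaining parameters, with $\nu=N_i$.
\begin{itemize}
\item[(E)] $I_i=[-A,A]$ with $A=\sqrt{2\alpha\beta\log\nu}$, divided into $K=\lceil\nu^\alpha\log^{-5/2}\nu\rceil$ equal cells, and $\w A=\sqrt{3\alpha\beta\log N}$.
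\item[(C)] On $\F_c$ only: $I_i$ is any nondegenerate interval with $\Supp(b_i)\subset I_i\subset[-A_0,A_0]$, divided into $K=\lceil\nu^\alpha\rceil$ equal cells, and $\w A$ is as in (E).
\item[(G)] $I_i=[-A,A]$ with $A=\log^{2/3}\nu$, divided into $K=\lceil\nu^\alpha\rceil$ cells whose images under $\arctan$ have equal lengths, and $\w A=\log^{2/3}N$.
\end{itemize}
Choice (E) is the one displayed in \cite[Theorem~3.2]{EM}. For compactly supported drifts, the proof in \cite[Section~6.1.1]{EM} replaces it by (C). The graded choice (G) is not considered there.

\begin{prop}\label{prop:est}
Under Assumption~\ref{ass:reg}, on the event $\{N_i\ge\nu_0\}$,
\[
\E\Big[\|(\w b_i-b_i)\one_{I_i}\|_{n,i}^2\,\Big|\,Y_1,\dots,Y_N\Big]\le
\begin{cases}C\log^{6\beta}(N_i)\,r_{N_i}^2&\text{for {\rm(E)}},\\[2pt] C\,r_{N_i}^2&\text{for {\rm(C)} and {\rm(G)}}.\end{cases}
\]
For all three choices and $N\ge\nu_0$, we have $\E\|(\w\sigma^2-\sigma^2)\one_{\w I}\|_n^2\le CN^{-\alpha/10}r_N^2$.
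\end{prop}

The errors are measured on the estimation intervals only, and we neither use nor claim the bounds on the whole line of \cite[Theorem~3.1]{EM}. Paths that leave an interval will cost their probability, whereas an $L^2$ loss on the whole line would charge its square root.

\subsection{Minimax rates for the plug-in classifier}

The next two theorems contain Theorems 3.2 and 3.3 of \cite{EM}.

\begin{theo}\label{thm:upper}
For $N\ge3$, the classifier \eqref{eq:plugin} satisfies
\begin{align*}
\sup_{\F_b}\E[\Ex(\h g)]&\le C\exp\big(c\sqrt{\log N}\big)N^{-\beta/(2\beta+1)}&&\text{with choice {\rm(E)}},\\
\sup_{\F_{\rm int}}\E[\Ex(\h g)]&\le C\log^{3\beta}(N)\,N^{-\beta/(2\beta+1)}&&\text{with choice {\rm(E)}},\\
\sup_{\F_c}\E[\Ex(\h g)]&\le CN^{-\beta/(2\beta+1)}&&\text{with choice {\rm(C)}}.
\end{align*}
\end{theo}

The constants do not depend on $p_0,p_1$. In the third bound, the drifts need not be twice differentiable.

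\begin{theo}\label{thm:lower}
Let $\mathbf H$ be any of $\F,\F_b,\F_{\rm int},\F_c,\F_u$. For every $N\ge1$,
\[
\inf_{\h g}\ \sup_{\mathbf H}\ \E[\Ex(\h g)]\ge cN^{-\beta/(2\beta+1)} .
\]
The infimum is over all classifiers built from the sample, even those that observe the paths in continuous time.
\end{theo}

The parameters used in the proof satisfy Novikov's condition, so the bound persists when that condition is imposed.

\subsection{Case of unbounded drift functions}

\begin{theo}\label{thm:all}
For $N\ge3$, the classifier \eqref{eq:plugin} with choice {\rm(G)} satisfies
\[
\sup_{\F}\E[\Ex(\h g)]\le CN^{-\beta/(2\beta+1)} .
\]
\end{theo}

Since $\F_u\subset\F$, this implies the bound on the minimax risk in \cite[Theorem~3.6]{EM}. Together with Theorem~\ref{thm:lower}, it shows that the minimax rate is exactly $N^{-\beta/(2\beta+1)}$ in every row of Table~\ref{tab}.

\section{Conclusion}\label{sec:conclusion}

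The excess risk of the plug-in classifier is governed by the error of each drift estimator under its own class and by the probability of leaving the estimation interval. Assumption~\ref{ass:bdd} and the integrability of the drifts serve only to bound that probability for the short intervals of choice (E). The extra factors in \cite{EM} are thus not intrinsic to the problem. All three choices of knots depend on $\beta$, and we have not addressed adaptation to unknown smoothness.

\section{Proofs}\label{sec:proofs}

We use the following two general facts.

\medskip\noindent\emph{Quasi-interpolation} \cite[Chapter~XII]{dB}. For any knots, there are linear functionals $\lambda_l$ on $\mathcal C(I)$ such that $\Pi f=\sum_l\lambda_l(f)B_l$ reproduces the polynomials of degree at most $M$ on $I$, and
\begin{equation}\label{eq:quasi}
|\lambda_l(f)|\le C\sup_{\Supp(B_l)}|f|,
\end{equation}
with $C$ depending only on $M$.

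\medskip\noindent\emph{Trace inequality} \cite[Lemma~3.4]{Tropp}. For finitely many independent bounded random symmetric matrices $H_j$,
\begin{equation}\label{eq:trace}
\E\operatorname{tr}\exp\Big(\sum_jH_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\E e^{H_j}\Big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:est}}

We treat the targets $f=b_i$ and $f=\sigma^2$ together. In the first case we condition on the labels and put $\|\cdot\|=\|\cdot\|_{n,i}$. In the second we put $\|\cdot\|=\|\cdot\|_n$. In both cases we have $\nu\ge\nu_0$ i.i.d.\ paths and $\Delta\le L/\nu$. Equip arrays with the scalar product $\langle y,z\rangle_\nu=\frac\Delta\nu\sum_{j,k}y_k^jz_k^j$ and its norm $\|\cdot\|_\nu$, and identify a function $h$ with the array $(h(X^j_{k\Delta}))$. Then $\E\|h\|_\nu^2=\|h\|^2$.

For $x\in I$, let $d(x)$ be the largest $|y-x|$ such that $x$ and $y$ lie in the support of one B-spline. We have
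\begin{equation}\label{eq:mesh}
d(x)\le C|I|/K\ \text{ for equal cells},\qquad d(x)\le C(1+x^2)/K\ \text{ for graded cells}.
\end{equation}
Indeed, in the graded case $|\arctan y-\arctan x|\le(M+1)\pi/K$. The subtraction formula for the tangent gives $|y-x|\le CK^{-1}|1+xy|\le CK^{-1}(1+x^2+A|y-x|)$, and $CA/K\le1/2$ for $\nu\ge\nu_0$. Consequently all our spline spaces satisfy
\begin{equation}\label{eq:size}
D\le C\nu^{2\alpha},\qquad |I|\le C\log\nu,\qquad D\sup_Id\le C\log^2\nu .
\end{equation}
The following lemma is proved in the appendix.

\begin{lemme}\label{lem:gram}
Let $\Gamma=\sup\{\|h\|^2-2\|h\|_\nu^2:\ h\in\mathcal S-\mathcal S\}$. Under \eqref{eq:size}, $\E\Gamma\le C\nu^{-\alpha/10}r_\nu^2$.
\end{lemme}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:est}}]
\emph{Bias.} In all cases $\sup_I|f|\le C|I|$; for (C) this holds because $b_i$ vanishes at the endpoints of $I_i$. By \eqref{eq:quasi}, $\Pi f\in\mathcal S$ for $\nu\ge\nu_0$. Applying \eqref{eq:quasi} to $f$ minus its Taylor polynomial at $x$ gives
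\begin{equation}\label{eq:bias}
|\Pi f(x)-f(x)|\le Cd(x)^\beta,\qquad x\in I .
\end{equation}

\emph{Noise.} Write $X_{(k+1)\Delta}-X_{k\Delta}=a_k+m_k$ with $a_k=\int b_Y(X_t)dt$ and $m_k=\int\sigma(X_t)dW_t$. Here and in the next display, integrals are over $[k\Delta,(k+1)\Delta]$. Then $Z_k=f(X_{k\Delta})+\xi_k+\delta_k$, where
\[
\begin{array}{lll}
f=b_i: & \Delta\xi_k=m_k, & \Delta\delta_k=\int(f(X_t)-f(\bar X_t))dt,\\[4pt]
f=\sigma^2: & \Delta\xi_k=m_k^2-\int\sigma^2(X_t)dt,\quad & \Delta\delta_k=\int(f(X_t)-f(\bar X_t))dt+a_k^2+2a_km_k .
\end{array}
\]
By \eqref{eq:mom} and BDG, $\E\delta_k^2\le C\Delta$. The $\xi_k$ are martingale differences with conditional variance at most $Cs/\Delta$, where $s=1$ for $f=b_i$ and $s=\Delta$ for $f=\sigma^2$. Hence $\E\langle\xi,h\rangle_\nu^2\le Cs\|h\|^2/\nu$ for every fixed spline $h$.

Take a $\|\cdot\|$-orthonormal basis $(h_l)$ of the spline space modulo the splines of norm zero, which almost surely vanish at all design points. With $S^2=\sum_l\langle\xi,h_l\rangle_\nu^2$, we get
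\[
\langle\xi,h\rangle_\nu\le S\|h\|\ \text{ for all splines }h,\qquad \E S^2\le CsD/\nu .
\]

\emph{Least squares.} Let $\h f$ be the estimator before truncation. Put $h=\h f-\Pi f$ and $e=(f-\Pi f)\one_I+\delta$. Since $\|Z-\h f\|_\nu\le\|Z-\Pi f\|_\nu$ and $h$ vanishes outside $I$,
\[
\|h\|_\nu^2\le2\langle\xi+e,h\rangle_\nu\le2S\|h\|+2\|e\|_\nu^2+\tfrac12\|h\|_\nu^2 .
\]
It follows that $\|h\|^2\le\Gamma+8S\|h\|+8\|e\|_\nu^2$, and so $\|h\|^2\le2\Gamma+64S^2+16\|e\|_\nu^2$. By Lemma~\ref{lem:gram}, \eqref{eq:bias} and $\Delta\le L\nu^{-\alpha}r_\nu^2$,
\[
\E\|(\h f-f)\one_I\|^2\le C\Big(\|d^\beta\one_I\|^2+\frac{sD}\nu+\nu^{-\alpha/10}r_\nu^2\Big).
\]
For $\nu\ge\nu_0$, the values of $f$ on $I$ lie in the truncation range, so truncation can only reduce the left side.

For $f=b_i$ we have $sD/\nu\le Cr_\nu^2$. By \eqref{eq:mesh} and \eqref{eq:mom}, $\|d^\beta\one_I\|$ is at most $C\log^{3\beta}(\nu)r_\nu$ for (E), and at most $Cr_\nu$ for (C) and (G). For $f=\sigma^2$ we have $sD/\nu\le C/N$. Moreover $\|d^\beta\one_I\|^2\le C(N^{-2\alpha}\log^4N)^{2\beta}\le C/N$, because $4\alpha\beta\ge4/3$. This proves both claims.
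\end{proof}

\subsection{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:all}}

We need two more lemmas, also proved in the appendix. In the first, the learning sample is fixed.

\begin{lemme}\label{lem:tv}
Suppose that Assumption~\ref{ass:reg} holds, and that $|\w b_i|\le\ell$ and $\w\sigma^2\ge1/\ell$ for some $\ell\ge1$. For any intervals $J_0,J_1,J$, put
\[
e_i=\PP_i(X\not\subset J_i)+\|(\w b_i-b_i)\one_{J_i}\|_{n,i},\qquad
e_\sigma=\PP(X\not\subset J)+\ell^4\big(\|(\w\sigma^2-\sigma^2)\one_J\|_n+\sqrt\Delta\big).
\]
Then the classifier \eqref{eq:plugin} satisfies
\[
\Ex(\h g)\le C\Big(e_\sigma+\sum_{i=0}^1\big(|\h p_i-p_i|+\h p_i(1\wedge e_i)\big)\Big).
\]
\end{lemme}

\begin{lemme}\label{lem:exit}
For $A>0$, the probability $\PP_i(\sup_{t\le1}|X_t|>A)$ is at most $Ce^{-cA^2}$ on $\F$, at most $2e^{-A^2/2+CA}$ on $\F_b\cup\F_c$, and at most $Ce^{-A^2/2}$ on $\F_{\rm int}$.
\end{lemme}

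\begin{proof}[\textbf{Proof of Theorems~\ref{thm:upper} and~\ref{thm:all}}]
We may assume that $N\ge\nu_0$. Each of the four bounds has the form $C\omega(N)r_N$, where $\omega(\nu)$ is $\exp(c\sqrt{\log\nu})$, $\log^{3\beta}\nu$ or $1$. Apply Lemma~\ref{lem:tv} with $\ell=\log N$, $J=\w I$ and $J_i=I_i$. For choice (C) take $J_i=\R$ instead; this adds no error, since $\w b_i=b_i=0$ outside $I_i$.

We have $\E|\h p_i-p_i|\le N^{-1/2}$. By Lemma~\ref{lem:exit}, $\PP(X\not\subset\w I)$ is at most $2r_N^{3/2}e^{C\sqrt{\log N}}$ for (E) and (C), and at most $C/N$ for (G). With Proposition~\ref{prop:est}, this gives
\[
\E e_\sigma\le Cr_N+C\log^4(N)\big(N^{-\alpha/20}r_N+N^{-1/2}\big)\le Cr_N .
\]
For (E) we have $e^{-A^2/2}=r_{N_i}$, and for (G) we have $e^{-cA^2}\le C/N_i$. In all four cases, Lemma~\ref{lem:exit} and Proposition~\ref{prop:est} therefore give, on $\{N_i\ge\nu_0\}$,
\[
\h p_i\,\E[e_i\mid Y_1,\dots,Y_N]\le C\frac{N_i}N\,\omega(N_i)\,r_{N_i}\le C\omega(N)r_N ,
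\]
because $\nu\mapsto\nu\,\omega(\nu)r_\nu$ is increasing. On $\{N_i<\nu_0\}$ we have $\h p_i(1\wedge e_i)\le\nu_0/N$. Adding these bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The hypotheses.} Fix a nonzero smooth function $\varphi$ with support in $(0,1)$ and $|\varphi|\le1$. Let $m=\lceil N^\alpha\rceil$ and $\varepsilon=am^{-\beta}$, where $a\in(0,1]$ will be chosen small. The constants below do not depend on $a$. For $\theta\in\{-1,1\}^m$, set
\[
\varphi_k(x)=\varepsilon\varphi(mx-k+1),\qquad\varphi_\theta=\sum_{k=1}^m\theta_k\varphi_k,
\]
and take $\sigma=1$, $p_0=p_1=1/2$, $b_0(x)=-\tau x$ and $b_1=b_0+\varphi_\theta$. Here $\tau$ is a small positive constant if $\mathbf H=\F_u$, and $\tau=0$ otherwise. The $\varphi_k$ have disjoint supports in $[0,1]$. By scaling, $\varphi_\theta$ is bounded by $a$, is $Ca$-Lipschitz and belongs to $\Sigma(\beta,Ca)$. So for small $a$ all these parameters lie in $\mathbf H$. They satisfy Novikov's condition by the first bound of Lemma~\ref{lem:exit}, since $\tau$ is small.

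Under $\PP_0$, the process $W^0_t=X_t+\tau\int_0^tX_sds$ is a Brownian motion. Define
\[
U_k=\int_0^1\varphi_k(X_t)\,dW^0_t,\qquad V=\sum_{k=1}^m\int_0^1\varphi_k^2(X_t)\,dt\le\varepsilon^2 .
\]
The law of class $1$ has density $\Lambda_\theta=\exp(\theta\cdot U-V/2)$ with respect to $\PP_0$, and $V$ does not depend on $\theta$. Under $\PP_0$, $X_t$ is a centred Gaussian variable with variance between $ct$ and $t$. Its density, integrated over $t\in[0,1]$, thus lies between two positive constants on $[0,1]$. By It\^o's isometry, the $U_k$ are orthogonal in $L^2(\PP_0)$ and
\begin{equation}\label{eq:U}
c\varepsilon^2/m\le\E_0U_k^2\le C\varepsilon^2/m .
\end{equation}

\emph{Linearizing the risk.} The density process $\Lambda_{\theta,t}$ satisfies $\E_0(\Lambda_{\theta,t}-1)^2\le e^{\varepsilon^2}-1\le2\varepsilon^2$. Hence
\[
\Lambda_\theta-1-\theta\cdot U=\int_0^1(\Lambda_{\theta,t}-1)\varphi_\theta(X_t)\,dW^0_t
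\]
has norm at most $\sqrt2\,\varepsilon^2$ in $L^2(\PP_0)$. Also, $\E_0(\theta\cdot U)^2\ge c\varepsilon^2$ by \eqref{eq:U}, and $\E_0(\theta\cdot U)^4\le C\varepsilon^4$ by BDG. H\"older's inequality then gives $\E_0|\theta\cdot U|\ge c_1\varepsilon$ for a constant $c_1>0$.

For a classifier $g$, put $s=2g(X)-1$ and $z(g)=\E_0[sU]\in\R^m$. Its risk under the parameter $\theta$ is $\frac12-\frac14\E_0[s(\Lambda_\theta-1)]$. Its excess risk therefore satisfies
\begin{equation}\label{eq:lin}
4\Ex_\theta(g)=\E_0\big[|\Lambda_\theta-1|-s(\Lambda_\theta-1)\big]\ge c_1\varepsilon-\theta\cdot z(g)-3\varepsilon^2 .
\end{equation}
Since $s^2=1$, Bessel's inequality and \eqref{eq:U} give $|z(g)|\le C\varepsilon/\sqrt m$.

\emph{Averaging over $\theta$.} Draw $\theta$ uniformly, and then draw the sample. As a function of $\theta$, the likelihood of the continuously observed sample is proportional to $e^{\theta\cdot T}$, where $T=\sum_jY_jU(X^j)$. The posterior mean $\bar\theta$ thus has coordinates $\bar\theta_k=\tanh T_k$. Under class $1$, $\theta\cdot U-V$ is a centred stochastic integral. Using $\tanh^2x\le x\tanh x$, we obtain
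\[
\E|\bar\theta|^2\le\E[\bar\theta\cdot T]=\E[\theta\cdot T]=\E\sum_{j=1}^NY_jV(X^j)\le N\varepsilon^2 .
\]
The vector $z(\h g)$ is a function of the sample, and $N\le m^{2\beta+1}$. Hence
\[
\E[\theta\cdot z(\h g)]=\E[\bar\theta\cdot z(\h g)]\le C\varepsilon^2\sqrt{N/m}\le Ca\varepsilon .
\]
By \eqref{eq:lin}, $4\,\E[\Ex_\theta(\h g)]\ge(c_1-Ca-3a)\varepsilon\ge c_1\varepsilon/2$ for $a$ small enough. The supremum over $\mathbf H$ is at least the average over $\theta$, and $\varepsilon\ge a2^{-\beta}r_N$. The theorem follows.
\end{proof}

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:gram}}]
Put $w=\max(\sup_Id,\nu^{-2/5})$ and $\kappa=\nu^{\alpha/20}w$. By \eqref{eq:size} and $\alpha\le1/3$, we have $Dw\le C\nu^{4\alpha/5}$.

\emph{Occupation times.} Let $O_l=\int_0^1B_l(\bar X_t)dt\le1$. The support of $B_l$ has length at most $w$. Choose a convex $\phi\in\mathcal C^2(\R)$ with $|\phi'|\le4w$ on $\R$ and $\phi''\ge1$ within distance $w$ of this support. Then $B_l(\bar X_t)\le\phi''(X_t)+w^{-4}|X_t-\bar X_t|^4$, and It\^o's formula gives
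\[
O_l\le\frac2{\sigma_0^2}\Big(\phi(X_1)-\phi(0)-\int_0^1\phi'(X_t)\,dX_t\Big)+w^{-4}\int_0^1|X_t-\bar X_t|^4dt .
\]
By BDG and \eqref{eq:mom}, $(\E O_l^q)^{1/q}\le C_q(w+\Delta^2w^{-4})\le C_qw$. Markov's inequality with $q$ large and a union bound yield
\begin{equation}\label{eq:occ}
\PP\big(\max_lO_l>\kappa\big)\le C\nu^{-2}.
\end{equation}

\emph{Gram matrices.} Let $G$ be the matrix with entries $\int_0^1(B_lB_{l'})(\bar X_t)dt$. Let $\Psi$ be its expectation and $\h\Psi$ its average over the $\nu$ paths. Write $\lambda_+$ for the positive part of the largest eigenvalue. By the definition of $\mathcal S$,
\[
\Gamma\le4D|I|^2\log(\nu)\,\lambda_+(\Psi-2\h\Psi).
\]
Since $(\sum_la_lB_l)^2\le\sum_la_l^2B_l$, we have $0\preceq G\preceq(\max_lO_l)\,\mathrm{Id}$. Put $G'=G\one_{\{\max_lO_l\le\kappa\}}$, and define $\Psi'$ and $\h\Psi'$ from $G'$ in the same way. Then $\h\Psi'\preceq\h\Psi$, and \eqref{eq:occ} gives $\Psi\preceq\Psi'+C\nu^{-2}\mathrm{Id}$.

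The inequalities $\log y\le y-1$ for $y>0$ and $e^{-x}\le1-x/2$ for $x\in[0,1]$ show that $\log\E e^{-G'/\kappa}\preceq-\Psi'/(2\kappa)$. Apply \eqref{eq:trace} to the $\nu$ copies of $-G'/\kappa$ together with the constant matrix $\nu\Psi'/(2\kappa)$. This gives
\[
\E\operatorname{tr}\exp\Big(\frac\nu{2\kappa}(\Psi'-2\h\Psi')\Big)\le D .
\]
By Jensen's inequality, $\E\lambda_+(\Psi'-2\h\Psi')\le2\kappa\log(1+D)/\nu$. Altogether,
\[
\E\Gamma\le CD\log^3(\nu)\Big(\frac{\kappa\log\nu}\nu+\nu^{-2}\Big)\le C\log^4(\nu)\,\nu^{17\alpha/20-1}\le C\nu^{-\alpha/10}r_\nu^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:tv}}]
Put $u_i=\w b_i/\w\sigma^2$, so that $|u_i|\le\ell^2$, and define
\[
G_i=\int_0^1u_i(\bar X_t)\,dX_t-\frac12\int_0^1u_i^2(\bar X_t)\sigma^2(X_t)\,dt,\qquad z_i=\h p_ie^{G_i}.
\]
Under $\Q$, $e^{G_i}$ is the stochastic exponential of a martingale with bounded quadratic variation, so $\E_\Q e^{G_i}=1$. With $\eta_t=\sigma^2(X_t)-\w\sigma^2(\bar X_t)$ and $\rho=\ell^4\int_0^1|\eta_t|dt$, we have $|\h F_i-G_i|\le\rho/2$.

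If $\h g$ chooses $j$ and $g^*$ chooses $i\ne j$, then $z_j\ge e^{-\rho}z_i$. Therefore
\[
q_i-q_j\le(1-e^{-\rho})q_i+e^{-\rho}(q_i-z_i)+(z_j-q_j)\le(1\wedge\rho)(q_0+q_1)+|q_0-z_0|+|q_1-z_1| .
\]
Integrating with respect to $\Q$ and using \eqref{eq:excess}, we get
\begin{equation}\label{eq:L1}
\Ex(\h g)\le\E[1\wedge\rho]+\sum_{i=0}^1\Big(|\h p_i-p_i|+p_i\,\E_\Q|e^{F_i}-e^{G_i}|\Big).
\end{equation}
Separating the paths that leave $J$ and using \eqref{eq:mom} shows that $\E[1\wedge\rho]\le Ce_\sigma$. Since $e^{F_i}$ and $e^{G_i}$ are both probability densities,
\[
\E_\Q|e^{F_i}-e^{G_i}|=2\,\E_i(1-e^{G_i-F_i})_+\le2\,\E_i\big[1\wedge|G_i-F_i|\big].
\]
This is why only class $i$ matters. Under $\PP_i$, we have $G_i-F_i=\int_0^1v_t\,dW_t-\frac12\int_0^1v_t^2\,dt$, where
\[
v_t=u_i(\bar X_t)\sigma(X_t)-\frac{b_i}\sigma(X_t)=\frac{\w b_i(\bar X_t)-b_i(X_t)+u_i(\bar X_t)\eta_t}{\sigma(X_t)} .
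\]
On the paths that stay in $J_i\cap J$, we may replace $v_t$ by $v'_t=v_t\one_{J_i\cap J}(\bar X_t)$. It\^o's isometry, the inequality $1\wedge x\le\sqrt x$ and \eqref{eq:mom} then give
\begin{align*}
\E_i\big[1\wedge|G_i-F_i|\big]&\le\PP_i(X\not\subset J_i\cap J)+2\Big(\E_i\int_0^1v_t'^2\,dt\Big)^{1/2}\\
&\le Ce_i+\PP_i(X\not\subset J)+C\ell^2\big(\|(\w\sigma^2-\sigma^2)\one_J\|_{n,i}+\sqrt\Delta\big).
\end{align*}
The left side is at most $1$, so $e_i$ may be replaced by $1\wedge e_i$. Insert this bound in \eqref{eq:L1}. The lemma follows from $\sum_ip_i\|\cdot\|_{n,i}\le\|\cdot\|_n$ and $p_i(1\wedge e_i)\le|\h p_i-p_i|+\h p_i(1\wedge e_i)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:exit}}]
Let $\zeta=\sup_{t\le1}|\int_0^t\sigma(X_s)dW_s|$. Gronwall's lemma gives $\sup_t|X_t|\le e^L(L+\zeta)$, and the exponential martingale inequality gives $\PP_i(\zeta>x)\le2e^{-x^2/(2\sigma_1^2)}$. This proves the first bound.

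On $\F_b\cup\F_c$, let $S(x)=\int_0^xdu/\sigma(u)$ and consider the Lamperti transform $V_t=S(X_t)$. Then $|V_t|\ge|X_t|$ and $dV_t=\mu(V_t)dt+dW_t$, where $\mu=(b_i/\sigma-\sigma'/2)\circ S^{-1}$ is bounded. The probability in question is thus at most
\[
\PP\big(\sup_{t\le1}|W_t|>A-\|\mu\|_\infty\big)\le2e^{-A^2/2+\|\mu\|_\infty A}.
\]

On $\F_{\rm int}$, the derivative $\mu'$ is bounded. As observed in \cite{EM}, so is the primitive $H(y)=\int_0^y\mu$, because
\[
H(S(x))=\int_0^x\frac{b_i}{\sigma^2}(u)\,du-\frac12\log\frac{\sigma(x)}{\sigma(0)} .
\]
By the formulas of Girsanov and It\^o, the density of the law of $V$ with respect to the Wiener measure is $\exp\big(H(V_1)-\frac12\int_0^1(\mu'+\mu^2)(V_t)dt\big)\le C$. The probability is therefore at most $C\,\PP(\sup_{t\le1}|W_t|>A)\le Ce^{-A^2/2}$.
\end{proof}

\end{document}
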